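# Summarizing Many Covariance Matrices for Common Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Common Component Analysis (CCA) fits one $r$-dimensional subspace to many covariance matrices. We ask how many matrices are needed to reproduce the CCA error of *every* such subspace within a factor $1\pm\varepsilon$. Known results for PCA, applied to the vectorized data, give $O(r^2/\varepsilon^2)$ reweighted input matrices or $O(r^2/\varepsilon)$ linear combinations of them. We show that the true worst-case sizes are $\Theta(r/\varepsilon^2)$ and, for $r\ge2$, $\Theta(r/\varepsilon)$. Both are attained in polynomial time, and the upper bounds extend to the Tucker2 model. We also show that, for fixed $\varepsilon$, a well-conditioned family can be replaced by only $O(\log r)$ synthetic covariance matrices, which is optimal. None of these bounds depends on the number or the dimension of the input matrices.

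## 1 Introduction

Long sequences of covariance matrices arise whenever a multivariate process is observed over many periods. Wang, Banerjee and Boley [16] introduced CCA to represent such a sequence as $X_t\approx UY_tU^\top$, with a shared orthonormal $U\in\mathbb R^{n\times r}$ and full latent covariances $Y_t$. Their stock market example has 252 monthly matrices, and every iteration of their algorithms visits all of them.

CCA reduces the dimension of the matrices. In this paper, we consider reducing their number. We seek a short list of matrices on which every candidate subspace has almost the same error as on the full list. Such a *summary* can replace the data when fitting a subspace, with or without constraints, or when comparing dimensions up to $r$.

The standard approach treats each matrix as a point and uses a summary for Principal Component Analysis (PCA). It has two drawbacks: (i) since $Y_t$ is full, the relevant PCA dimension is $r(r+1)/2$; (ii) linear combinations of covariance matrices need not be covariance matrices. We remove the first drawback completely. For the second, we construct very small summaries that consist of covariance matrices. Table 1 lists the results, where $\kappa$ is a condition number defined in Section 2.

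Table 1: Number of matrices in a summary

| Type | From PCA [4, 9] | This paper | Lower bound |
|---|---|---|---|
| Reweighted inputs | $O(r^2/\varepsilon^2)$ | $O(r/\varepsilon^2)$ | $\Omega(r/\varepsilon^2)$ |
| Linear combinations | $O(r^2/\varepsilon)$, plus an offset | $O(r/\varepsilon)$ | $\Omega(r/\varepsilon)$ for $r\ge2$ |
| Synthetic covariances, fixed $\varepsilon,\kappa$ | $O(r^2)$ | $O(\log (r+1))$ | $\Omega(\log (r+1))$ |

Section 2 formulates the problem and reduces it to three conditions. Section 3 develops the tools, proves the lower bounds and discusses related work. Section 4 gives the two algorithms. Section 5 treats well-conditioned families, and Section 6 concludes.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product, and $|X|=(X^\top X)^{1/2}$. Projections are orthogonal. Implied constants are absolute. Running times count real arithmetic operations and eigenvalue decompositions (EVDs).

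## 2 Problem Formulation

Let $X_1,\dots,X_T$ be real symmetric $n\times n$ matrices. We call them covariance matrices if they are positive semidefinite. For $P=UU^\top$ and $Q=I-P$, the optimal latent matrices are $U^\top X_tU$ [16], so the CCA error is

$$R(P)=\sum_tR_{X_t}(P),\qquad R_X(P)=\|X-PXP\|_F^2=\|QXQ\|_F^2+2\|QXP\|_F^2. \tag{1}$$

**Definition 1** Symmetric matrices $\tilde X_1,\dots,\tilde X_m$ form an *$\varepsilon$-summary* if their error $\tilde R$ satisfies $|\tilde R(P)-R(P)|\le\varepsilon R(P)$ for every projection $P$ of rank at most $r$. The summary is a *selection* if its members have the form $\sqrt{\omega_t}X_t$.

Let $\Phi(Z)=\sum_tX_tZX_t$ and $M=\Phi(I)$. Let $P_0$ project onto $r$ leading eigenvectors of $M$, or onto all of them if $r\ge n$. This is the initialization of [16]. Put

$$Q_0=I-P_0,\qquad \tau=\operatorname{Tr}(Q_0M),\qquad N=M+\frac\tau rI,\qquad W_t=N^{-1/2}X_t,$$

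and let $\kappa$ be the condition number of $N$. If $\tau=0$, inverses are taken on the range of $M$, which contains the range of every $X_t$. Terms divided by $\tau$ are then omitted, since their numerators vanish.

From (1) and the eigenvalues of $M$, for $P$ of rank at most $r$,

$$\tau\le\operatorname{Tr}(QM)\le R(P)\le2\operatorname{Tr}(QM),\qquad \sum_tW_tW_t^\top\preceq I,\qquad\sum_t\|W_t\|_F^2\le2r. \tag{2}$$

The error is quadratic in $P$, so it suffices to preserve three terms of an expansion around $P_0$.

**Lemma 1** *Given a second family with map $\tilde\Phi$, let $\Delta=\tilde\Phi-\Phi$. Suppose that*

*(a) $|\tilde R(P_0)-R(P_0)|\le2\eta\tau$;*

*(b) $-\eta N\preceq\Delta(P_0)\preceq\eta N$;*

*(c) $|\langle Q_1,\Delta(Q_2)\rangle|\le\eta\operatorname{Tr}((Q_1+Q_2)N)$ for all projections $Q_1,Q_2$ of rank at most $r$.*

*Then the second family is a $26\eta$-summary.*

*Proof:* Let $\Pi$ project onto the sum of the ranges of $P$ and $P_0$. Then $Q_1=\Pi-P\preceq Q$ and $Q_2=\Pi-P_0\preceq Q_0$ are projections of rank at most $r$. By (2), $\operatorname{Tr}(Q_iN)\le2R(P)$.

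Set $Z=P_0-P=Q_1-Q_2$. Since $R(P)=\operatorname{Tr}M-\langle P,\Phi(P)\rangle$,

$$R(P)=R(P_0)+2\langle Z,\Phi(P_0)\rangle-\langle Z,\Phi(Z)\rangle.$$

The same identity holds for the second family. The three terms change by at most $2\eta R(P)$, $8\eta R(P)$ and $16\eta R(P)$. ■

## 3 Analysis of Summaries

### 3.1 A Simpler Problem: Sparse Sums

Condition (c) concerns the matrices $X_t\otimes X_t$. Their ranks and traces can be large, but $\|X_t\otimes X_t\|_F=\|X_t\|_F^2$. We therefore prove a sparsification result governed by Frobenius norms.

**Lemma 2** *Let $A_t,B_t$ be symmetric, with $-A_t\preceq B_t\preceq A_t$, $\sum_tA_t\preceq I$ and $\sum_t\|A_t\|_F\le F$, where $F\ge1$. For $0<\eta\le1$ there are weights $\omega_t\ge0$, of which $O(F/\eta^2)$ are nonzero, with $\|\sum_t(\omega_t-1)B_t\|\le\eta$.*

*Proof:* Discard zero $A_t$. Replace $A_t,B_t,F$ by $A_t\oplus A_t$, $B_t\oplus(-B_t)$, $\sqrt2F$. It now suffices to bound the largest eigenvalue. Write $A=\sum A_t$, $B=\sum B_t$, and set

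$$\delta=\eta/2,\qquad m=\lceil256F/\delta^2\rceil,\qquad u_j=\delta(m+j).$$

For $E\prec I$ define $\Psi(E)=\operatorname{Tr}\phi(E)$, where $\phi(z)=(1-z)^{-1}-1-z=z^2/(1-z)$. Starting at $S_0=0$, we construct $S_1,\dots,S_m$ with

$$S_j\prec u_jI,\qquad\Psi(S_j/u_j)\le jF/m. \tag{3}$$

*Moving the barrier.* Given $S_j$, put $u=u_{j+1}$, $E=S_j/u$ and $J=(I-E)^{-1}$. Let $K$ be the spectral part of $J$ with eigenvalues above 2. Then

$$J\preceq2I+K,\qquad J^2\preceq4I+K^2,\qquad2K\preceq K^2. \tag{4}$$

We have $z\phi'(z)\ge0$ for all $z<1$. For $z>1/2$ we also have $z\phi'(z)\ge\frac38(1-z)^{-2}$ and $\phi(z)\ge\frac14(1-z)^{-1}$. Since $S_j/u_j=(1+\delta/u_j)E$, convexity of $\phi$ gives

$$\Psi(E)\le\Psi(S_j/u_j)-\frac{3\delta}{8u}\operatorname{Tr}K^2,\qquad\operatorname{Tr}K\le4\Psi(E)\le4F. \tag{5}$$

*Adding one term.* Define

$$a_t=4\|A_t\|_F+\operatorname{Tr}(KA_t),\qquad a=\sum_ta_t\le8F,\qquad\pi_t=a_t/a.$$

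Let $D_t=B_t/\pi_t-B$ and $C_t=A_t/\pi_t+A$. For $t$ drawn from $\pi$, we have $\mathbb ED_t=0$ and $\mathbb EC_t\preceq2I$.

Since $-C_t\preceq D_t\preceq C_t$, we can write $D_t=C_t^{1/2}H_tC_t^{1/2}$ with $H_t$ symmetric and $\|H_t\|\le1$. Also $\operatorname{Tr}((C_t-D_t)(C_t+D_t))\ge0$, so $\|D_t\|_F\le\|C_t\|_F\le a/2\le4F$. Moreover,

$$\|C_t^{1/2}(4I+K)C_t^{1/2}\|\le4\|C_t\|_F+\operatorname{Tr}(KC_t)\le2a\le16F.$$

It follows that $D_t(4I+K)D_t\preceq16FC_t$ and $\|J^{1/2}D_tJ^{1/2}\|\le16F\le u/2$. In particular, $E+D_t/u\prec I$ for every $t$.

Apply $(1-y)^{-1}\le1+y+2y^2$, valid for $y\le1/2$, to $J^{1/2}D_tJ^{1/2}/u$. Together with (4), this yields

$$\begin{aligned}\mathbb E\Psi(E+D_t/u)-\Psi(E)&\le\frac2{u^2}\mathbb E\operatorname{Tr}(J^2D_tJD_t)\\&\le\frac2{u^2}\mathbb E\left[8\|D_t\|_F^2+\operatorname{Tr}(K^2D_t(4I+K)D_t)\right]\\&\le\frac{256F^2}{u^2}+\frac{64F}{u^2}\operatorname{Tr}K^2.\end{aligned}$$

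The first term is at most $F/m$. Since $\delta u\ge256F$, the second is cancelled by the decrease in (5). Hence $S_{j+1}=S_j+D_t$ satisfies (3) for some $t$.

Starting from zero weights, add $1/(m\pi_t)$ to $\omega_t$ whenever $t$ is chosen. At the end, $\sum_t(\omega_t-1)B_t=S_m/m\prec\eta I$. ■

### 3.2 Gaussian Estimates

We use three standard facts [2].

- *Sudakov–Fernique inequality.* Of two centered Gaussian processes, the one with smaller $L^2$ increments has the smaller expected supremum.
- *Poincaré inequality.* A $c$-Lipschitz function of a standard Gaussian vector has variance at most $c^2$.
- *Variational inequality.* For probability measures $\mu,\pi$, we have $\mathbb E_\mu f\le\mathrm{KL}(\mu\|\pi)+\ln\mathbb E_\pi e^f$.

Let $G$ be an $h\times h$ standard Gaussian matrix, and let $O$ be a uniformly random $h\times h$ orthogonal matrix. For a matrix $L$ with $2h$ rows, with upper and lower halves $L',L''$, put

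$$q_G(L)=2\langle G,L'L''^\top\rangle.$$

This quantity is additive over the columns of $L$. For a set $\mathcal L$ of matrices of one shape, let $w(\mathcal L)=\mathbb E\sup_{L\in\mathcal L}\langle g,L\rangle$, with $g$ standard Gaussian.

**Lemma 3** *(i) Every seminorm $\psi$ satisfies $\mathbb E\psi(O)\le\sqrt{3/h}\,\mathbb E\psi(G)$.*

*(ii) If $0\in\mathcal L$ and $\|L\|^2\le\rho$ on $\mathcal L$, then $\mathbb E\sup_{\mathcal L}|q_G(L)|\le6\sqrt\rho\,w(\mathcal L)$.*

*Proof:* In the polar decomposition $G=O|G|$, the factors are independent and $\mathbb E|G|=cI$. We have $\mathbb E\operatorname{Tr}|G|^2=h^2$ and $\mathbb E\operatorname{Tr}|G|^4=h^2(2h+1)\le3h^3$. Hölder's inequality gives $c\ge\sqrt{h/3}$, and Jensen's inequality gives (i).

The increments of $q_G$ have $L^2$ norm

$$2\|L_1'L_1''^\top-L_2'L_2''^\top\|_F\le\sqrt{8\rho}\,\|L_1-L_2\|_F.$$

Apply the Sudakov–Fernique inequality. Since $0\in\mathcal L$, the absolute value costs at most a factor 2. ■

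**Lemma 4** *For $A,V\in\mathbb R^{n\times k}$ with columns $a_i,v_j$, let $L(A,V)$ have rows $(a_i^\top W_tv_j)_{j<i\le k}$, for $t\le2h\le T$. Let $\mathcal L_k=\{L(A,V):\|A\|,\|V\|\le1\}$. Then $w(\mathcal L_k)\le4k\sqrt r$.*

*Proof:* Let $\pi$ give $(A,V)$ independent centered Gaussian entries of variance $1/k$. Let $\mu$ be its translate by a pair $(A_0,V_0)$ with $\|A_0\|,\|V_0\|\le1$. Then $\mathrm{KL}(\mu\|\pi)\le k^2$, and bilinearity gives $\mathbb E_\mu L=L(A_0,V_0)$.

We have $\mathbb E_\mu AA^\top=A_0A_0^\top+I\preceq2I$, and likewise for $V$. Hence $\mathbb E_\mu\|L\|_F^2\le4\sum_t\|W_t\|_F^2\le8r$. For $\lambda>0$, the variational inequality gives

$$\lambda\langle g,L(A_0,V_0)\rangle\le k^2+4r\lambda^2+\ln\mathbb E_\pi\exp\left(\lambda\langle g,L\rangle-\tfrac{\lambda^2}2\|L\|_F^2\right).$$

The last term does not depend on $(A_0,V_0)$. Its expectation over $g$ is at most zero by Jensen's inequality. Take $\lambda=k/(2\sqrt r)$. ■

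### 3.3 Lower Bounds

In this subsection $0<\varepsilon\le1/32$. The vectors named $w$ and $e$ in each example, with their indices, form an orthonormal basis.

**Proposition 1** *For every $r$, some family of covariance matrices requires at least $r/(648\varepsilon^2)$ matrices in any $\varepsilon$-summary that is a selection.*

*Proof:* Take $X_{it}=(w_i+e_{it})(w_i+e_{it})^\top$ for $i\le r$ and $t\le k$, where $k\ge4/\varepsilon^3$. All errors are at most $4rk$, so a difference of two errors is preserved within $8\varepsilon rk$.

Suppose the selection has $m\le r/\varepsilon^2$ members. Let $m_i$ of them, of total weight $\Omega_i$, have first index $i$. The set $\mathcal I=\{i:m_i\le2m/r\}$ has at least $r/2$ elements. Comparing the projections $0$ and $\sum_{i\in\mathcal I}w_iw_i^\top$ gives

$$\sum_{i\in\mathcal I}\Omega_i\ge|\mathcal I|k-8\varepsilon rk\ge rk/4.$$

For $m_i>0$, let $z_i$ be the normalized sum of the selected $e_{it}$. Let $P_\pm$ project onto the span of the vectors $w_i\pm z_i$. An unselected matrix has equal errors at $P_-$ and $P_+$. For a selected matrix the difference is $2m_i^{-1/2}+2m_i^{-3/2}$. Thus

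$$R(P_-)-R(P_+)\le4m\le\varepsilon rk,\qquad\tilde R(P_-)-\tilde R(P_+)\ge\frac{rk}2\sqrt{\frac r{2m}}.$$

Therefore $\sqrt{r/(2m)}\le18\varepsilon$. ■

**Proposition 2** *For every integer $1\le k\le(r-1)/(24\varepsilon)$, some family of covariance matrices with $\kappa\le2k+3$ requires at least $k/2$ matrices in any $\varepsilon$-summary. In particular, $\Omega(r/\varepsilon)$ matrices can be necessary for every $r\ge2$.*

*Proof:* Take $X_0=I_{k+1}$ and $X_t=(w+e_t)(w+e_t)^\top$ for $1\le t\le k$. Then $I\preceq M\preceq(2k+3)I$, and all errors are at most $6k$.

Suppose $m<k/2$. The span of the $e_t$ contains a subspace of dimension $d=\min(r-1,k-m)$ orthogonal to every $\tilde X_sw$. Let $P$ project onto it. For any symmetric family,

$$R(ww^\top)+R(P)-R(0)-R(ww^\top+P)=2\sum_t\|PX_tw\|^2.$$

This equals $2d$ for the input and zero for the summary. Hence $2d\le24\varepsilon k\le\min(r-1,3k/4)$, a contradiction. ■

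**Proposition 3** *For every $r$, some family of covariance matrices with $\kappa=1$ requires at least $\log_4(r+1)$ matrices in any $\varepsilon$-summary.*

*Proof:* Take $X_i=e_ie_i^\top$ in dimension $r+1$. For a unit vector $x$, write

$$\tilde R[x]=\tilde R(I-xx^\top)=2x^\top\tilde Mx-\sum_s(x^\top\tilde X_sx)^2.$$

Let $v_i=(e_i^\top\tilde X_se_i)_s\in\mathbb R^m$, so that $\|v_i\|^2\le\tilde R[e_i]\le1+\varepsilon$. For $i\ne j$ and $x_\pm=(e_i\pm e_j)/\sqrt2$, expansion gives

$$\tfrac12\|v_i-v_j\|^2\ge\tilde R[x_+]+\tilde R[x_-]-\tilde R[e_i]-\tilde R[e_j]\ge3(1-\varepsilon)-2(1+\varepsilon).$$

The $v_i$ are thus 1-separated in a ball of radius $3/2$. Comparing volumes gives $r+1\le4^m$. ■

### 3.4 Connections to Related Work

For $k$-dimensional PCA, Cohen et al. [4] select $O(k/\varepsilon^2)$ points. Feldman, Schmidt and Sohler [9] use $O(k/\varepsilon)$ synthetic points and an additive offset. The map $X\mapsto PXP$ is a projection of rank $r(r+1)/2$ on symmetric matrices, which gives the earlier bounds in Table 1. We know of no better dimension-free bounds for CCA. The regularization in $N$ is that of ridge leverage scores [5].

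Lemma 2 uses the barrier method of Batson, Spielman and Srivastava [1], with adaptive probabilities as in Lee and Sun [12]. Earlier extensions have size governed by the dimension [8] or, for rank-one summands, by the trace [6]. Kathuria's recent signing theorem [10] uses operator norms and a logarithm of the ranks. In our application both ranks and traces can grow with $n$.

Lancien and Winter [11] approximate quantum channels, which have the same form as $\Phi$, using order $n\log n$ matrices at fixed accuracy. Their error is measured in trace norm, and their bound depends on the ambient dimension.

The comparison in Lemma 3(i) is classical [13]. The smoothing in Lemma 4 follows Catoni and Giulini [3] and Zhivotovskiy [18]. Repeated size reduction with summable errors is standard in discrepancy theory; see [14]. The splitting in Section 5 adapts the IMS localization formula [7].

## 4 Algorithms

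In this section the $X_t$ are arbitrary symmetric matrices, and $0<\varepsilon\le1$.

### 4.1 Summaries by Selection

We encode the conditions of Lemma 1 in three diagonal blocks. With $\mathcal N=(N\otimes I+I\otimes N)/2$, let

$$B_t=\frac{R_{X_t}(P_0)}{2\tau}\ \oplus\ W_tP_0W_t^\top\ \oplus\ \mathcal N^{-1/2}(X_t\otimes X_t)\mathcal N^{-1/2}. \tag{6}$$

Define $A_t$ in the same way, with $|X_t|\otimes|X_t|$ in the last block.

**Lemma 5** *We have $-A_t\preceq B_t\preceq A_t$, $\sum_tA_t\preceq I$ and $\sum_t\|A_t\|_F\le5r$. If $\omega_t\ge0$ and $\|\sum_t(\omega_t-1)B_t\|\le\eta$, then $(\sqrt{\omega_t}X_t)_t$ is a $26\eta$-summary.*

*Proof:* In an eigenbasis of $X_t$ one checks that

$$\pm X_t\otimes X_t\preceq|X_t|\otimes|X_t|\preceq\tfrac12(X_t^2\otimes I+I\otimes X_t^2).$$

With (2), this proves the first two claims.

The first blocks sum to at most 1. The second block has Frobenius norm at most $\|W_t\|_F^2$. For the third, diagonalize $N$, with eigenvalues $\nu_i$. Two applications of the arithmetic–geometric mean inequality bound its Frobenius norm by

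$$\sum_{i,j}\frac{(|X_t|)_{ij}^2}{\sqrt{\nu_i\nu_j}}\le\operatorname{Tr}(N^{-1}X_t^2)=\|W_t\|_F^2.$$

Thus $\sum_t\|A_t\|_F\le1+4r$.

Finally, the first two blocks give (a) and (b) of Lemma 1. Since $\operatorname{vec}(Q_i)^\top\mathcal N\operatorname{vec}(Q_i)=\operatorname{Tr}(Q_iN)$, the third gives

$$|\langle Q_1,\Delta(Q_2)\rangle|\le\eta\sqrt{\operatorname{Tr}(Q_1N)\operatorname{Tr}(Q_2N)},$$

which implies (c). ■

**Algorithm 1** Selection

1. Form $A_t,B_t$ from (6), and set $\eta=\varepsilon/26$.
2. Run the iteration of Lemma 2, each time choosing $t$ to minimize $\Psi(E+D_t/u)$.
3. Output $\sqrt{\omega_t}X_t$ for all $\omega_t>0$.

**Theorem 1** *Algorithm 1 selects an $\varepsilon$-summary of $O(r/\varepsilon^2)$ matrices in deterministic polynomial time.*

*Proof:* Combine Lemmas 2 and 5. Each of the $O(r/\varepsilon^2)$ steps examines $T$ matrices of order $O(n^2)$. ■

### 4.2 Summaries by Mixing

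Linear combinations save another factor $1/\varepsilon$. The following algorithm repeatedly takes two groups of small matrices, rotates one at random, and adds it to the other. Here $C$ is a large absolute constant.

**Algorithm 2** Mixing

While the current number $T$ of matrices exceeds $Cr/\varepsilon$:

1. Compute $N$ and the $W_t$ for the current family.
2. Compute an EVD of the Gram matrix $(\langle W_s,W_t\rangle)_{s,t}$. Recombine the $X_t$ by its eigenvectors, so that the $W_t$ become mutually orthogonal with nondecreasing Frobenius norms.
3. Put $h=\lfloor T/4\rfloor$ and draw a uniformly random orthogonal $O\in\mathbb R^{h\times h}$.
4. Replace $X_1,\dots,X_{2h}$ by the $h$ matrices $X_s+\sum_{t\le h}O_{st}X_{h+t}$, $s\le h$.

**Lemma 6** *For $T\ge4$, one round produces at most $7T/8$ matrices. They form a $\zeta$-summary for a random $\zeta\ge0$ with $\mathbb E\zeta=O(r/T)$.*

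*Proof:* The size bound follows from $h\ge T/8$. Step 2 is an orthogonal recombination, so it leaves $\Phi$, $N$ and $R$ unchanged. After it, (2) gives

$$\Big\|\sum_{t\le2h}c_tW_t\Big\|_F^2\le\rho\|c\|^2\quad\text{for all }c,\qquad\rho=4r/T. \tag{7}$$

Step 4 changes $\Phi$ by $\Delta_O$, where

$$\Delta_G(Z)=\sum_{s,t\le h}G_{st}(X_sZX_{h+t}+X_{h+t}ZX_s).$$

We control each condition of Lemma 1 by a seminorm, and first estimate that seminorm at a Gaussian $G$.

*Condition (a).* Let $L_0$ have rows $\operatorname{vec}(X_t-P_0X_tP_0)$ for $t\le2h$. The error at $P_0$ changes by $q_O(L_0)$. By (2), $\|L_0\|_F^2\le2\tau$. Since $\|Q_0N^{1/2}\|^2\le2\tau$, (1) and (7) give $\|L_0\|^2\le4\tau\rho$. Hence $\psi_1(G)=|q_G(L_0)|/(2\tau)$ has expectation at most $\sqrt{8\rho}$.

*Condition (b).* For $\|a\|\le1$, let $L(a)$ have rows $a^\top W_tP_0$. Then

$$\psi_2(G):=\|N^{-1/2}\Delta_G(P_0)N^{-1/2}\|=\sup_a|q_G(L(a))|.$$

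By (7), $\|L(a)\|^2\le\rho$. The set of these matrices has width $\mathbb E\|\sum_tW_tP_0g_t\|\le\sqrt{2r}$. Lemma 3(ii) gives $\mathbb E\psi_2(G)\le6\sqrt{2\rho r}$.

*Condition (c).* Put

$$\beta_k(G)=\frac1k\sup_{L\in\mathcal L_k}|q_G(L)|,\qquad\beta=\max_{k\le2r}\beta_k.$$

On $\mathcal L_k$ we have $\|L\|^2\le\rho$ by (7), and $\|L\|_F^2\le k$ by (2). Lemmas 3 and 4 give $\mathbb E\beta_k\le24\sqrt{\rho r}$. Each $\beta_k$ is $2\sqrt\rho$-Lipschitz, so

$$\mathbb E\beta\le24\sqrt{\rho r}+\Big(\sum_k\operatorname{Var}\beta_k\Big)^{1/2}\le27\sqrt{\rho r}.$$

We claim that $\Delta_G$ satisfies (c) with constant $2\beta(G)$, for every $G$. For each of $Q_1,Q_2$, choose an orthonormal basis of its range that diagonalizes the compression of $N$ to that range. Merge the two bases, keeping repetitions, into a list $x_1,\dots,x_p$ in which $\nu_i=x_i^\top Nx_i$ is nonincreasing. Vectors with $\nu_i=0$ are annihilated by all $X_t$ and are omitted. Let $\mathcal I_1,\mathcal I_2$ be the positions of the two bases. Then

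$$\langle Q_1,\Delta_G(Q_2)\rangle=\sum_{i\in\mathcal I_1,\ j\in\mathcal I_2}q_G\big((x_i^\top X_tx_j)_{t\le2h}\big). \tag{8}$$

Set $a_i=N^{1/2}x_i/\sqrt{\nu_i}$ for $i\in\mathcal I_1$ and $v_j=x_j$ for $j\in\mathcal I_2$. Set all other $a_i,v_j$ to zero. The nonzero vectors in each list are orthonormal. The terms of (8) with $j<i$ sum to $\sum_i\nu_i\xi_i$, where

$$\xi_i=\sum_{j<i}q_G\big((a_i^\top W_tv_j)_{t\le2h}\big).$$

By the definition of $\beta$, $|\sum_{i\le k}\xi_i|\le\beta k$ for every $k\le p$. Summation by parts, with $\nu_{p+1}=0$, gives

$$\Big|\sum_i\nu_i\xi_i\Big|\le\beta\sum_kk(\nu_k-\nu_{k+1})=\beta\operatorname{Tr}((Q_1+Q_2)N).$$

Since $X_t$ is symmetric, the terms with $i<j$ obey the same bound. This proves the claim.

Lemma 1 now applies with $\eta=\psi(O)$, where $\psi=\max(\psi_1,\psi_2,2\beta)$ is a seminorm. By Lemma 3(i), $\mathbb E\psi(O)=O(\sqrt{\rho r/h})=O(r/T)$. ■

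**Theorem 2** *Algorithm 2 runs in polynomial time and returns $O(r/\varepsilon)$ linear combinations of the inputs. With probability at least $9/10$, they form an $\varepsilon$-summary.*

*Proof:* The sizes at the start of the rounds are deterministic, decrease geometrically, and exceed $Cr/\varepsilon$. By Lemma 6, the errors $\zeta_i$ of the rounds satisfy $\mathbb E\sum_i\zeta_i=O(\varepsilon/C)$. For large $C$, Markov's inequality gives $\sum_i\zeta_i\le\varepsilon/2$ with probability at least $9/10$. In that event, $\prod_i(1-\zeta_i)\ge1-\varepsilon$ and $\prod_i(1+\zeta_i)\le1+\varepsilon$. ■

Both results carry over to the Tucker2 model, also known as GLRAM [17], where vectorization gives sizes proportional to the product of the two ranks.

**Corollary 1** *For rectangular $X_t$, the errors $\sum_t\|X_t-P_1X_tP_2\|_F^2$ can be preserved within $1\pm\varepsilon$, for all projections of ranks at most $r_1,r_2$, by $O((r_1+r_2)/\varepsilon^2)$ reweighted inputs or by $O((r_1+r_2)/\varepsilon)$ linear combinations.*

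*Proof:* Apply Theorems 1 and 2 to $\begin{pmatrix}0&X_t\\X_t^\top&0\end{pmatrix}$ with $r=r_1+r_2$, and evaluate at $P_1\oplus P_2$. ■

## 5 Well-Conditioned Families

A PCA summary of data spanning more than $r$ dimensions needs more than $r$ points, since otherwise some subspace fits it exactly. CCA admits much smaller summaries, even when they must be positive semidefinite.

We use the intrinsic matrix Bernstein inequality [15, Corollary 7.3.2] in the following form. Let $D$ be a symmetric random matrix with $\mathbb ED=0$, $\|D\|\le v$, $\mathbb ED^2\preceq vI$ and $\operatorname{Tr}\mathbb ED^2\le dv$, where $d\ge1$. Then the average of $m$ independent copies has expected norm

$$O\Big(\sqrt{v\ln(2d)/m}+v\ln(2d)/m\Big). \tag{9}$$

This is the cited result with the variance bound $m(\mathbb ED^2+v\,ee^\top)$, for any unit vector $e$.

**Theorem 3** *For $0<\varepsilon\le1$, every family of covariance matrices with $\kappa<\infty$ has an $\varepsilon$-summary consisting of at most $e^{O(1/\sqrt\varepsilon)}\,\kappa\ln(r+1)$ covariance matrices.*

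*Proof:* Scale so that $\|M\|=1$, and let $\eta=\varepsilon/100$.

*Step 1: Splitting the spectra.* Put $\ell=\pi/\sqrt{8\eta}$ and $\gamma=2e^{2\ell}$. For $k\in\mathbb Z$ and $x>0$, let

$$\chi_k(x)=\cos\Big(\frac\pi2\Big(\frac{\ln x}\ell-k\Big)\Big)\quad\text{if }\Big|\frac{\ln x}\ell-k\Big|\le1,$$

and let $\chi_k(x)=0$ otherwise. Put $g_k(x)=x\chi_k(x)$ and $g_k(0)=0$. The vector $(\chi_k(x))_k$ has unit length and moves with speed $\pi/(2\ell)$ as a function of $\ln x$. Since $\sqrt{xy}\,|\ln(x/y)|\le|x-y|$,

$$0\le xy-\sum_kg_k(x)g_k(y)=\frac{xy}2\sum_k(\chi_k(x)-\chi_k(y))^2\le\eta(x-y)^2.$$

In an eigenbasis of $X$, we have $R_X(P)=\sum_ix_i^2-\sum_{i,j}x_ix_jP_{ij}^2$. Therefore

$$0\le\sum_kR_{g_k(X)}(P)-R_X(P)\le\eta\|XP-PX\|_F^2\le\eta R_X(P).$$

List the nonzero matrices $g_k(X_t)$ as $X_j'$, and put $\mu_j=\|X_j'\|$. This finite family has the same $M$, so $\mu_j\le1$. Its error satisfies $R\le R'\le(1+\eta)R$. On the support of $\chi_k$ we have $\|g_k(X_t)\|\le e^{\ell(k+1)}\le e^{2\ell}x$. Since $\sum_k\chi_k\le2$, it follows that

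$$\sum_j\mu_jX_j'\preceq\gamma M. \tag{10}$$

*Step 2: Pooling.* Let $\theta=\eta/(2\gamma^2)$. Include each $X_j'/\mu_j$ independently with probability $\alpha_j=\theta\mu_j^2$, and let $Y\succeq0$ be the sum of those included. By (10), $S=\mathbb EY$ satisfies $S\preceq\theta\gamma M\preceq I$ and $S^2\preceq\theta^2\gamma^2M$. Independence gives

$$\theta^{-1}\mathbb ER_Y=\sum_j(1-\alpha_j)R_{X_j'}+\theta^{-1}R_S.$$

By (1) and (2), the last term is at most $\eta R'$. So $\theta^{-1}\mathbb ER_Y$ lies between $(1-\eta)R'$ and $(1+\eta)R'$. Similarly, $\theta^{-1}\mathbb EY^2\succeq(1-\eta)M$.

*Step 3: Truncating.* Let $Y_0=Y-S$ and $V=\mathbb EY_0^2$. Independence gives $V\preceq S$ and $\mathbb EY_0^3\preceq S$. Using $SV+VS\preceq S^2+V^2\preceq2S$, we obtain

$$\mathbb EY^3=S^3+SV+VS+\mathbb E[Y_0SY_0]+\mathbb EY_0^3\preceq5S.$$

Obtain $\hat Y$ by capping the eigenvalues of $Y$ at $b=5\gamma/(2\eta^2)$. Since $(y-b)_+^2\le y^3/(4b)$ for $y\ge0$,

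$$\theta^{-1}\mathbb E(Y-\hat Y)^2\preceq\tfrac12\eta^2M,\qquad\text{and hence}\qquad\theta^{-1}\mathbb ER_{Y-\hat Y}\le\eta^2R'.$$

For each outcome $t$ of the pooling, of probability $p_t$, form the covariance matrix $\hat X_t=\sqrt{p_t/\theta}\,\hat Y$. The triangle inequality in $L^2$ shows that this finite family satisfies

$$(1-2\eta)^2R'\le\hat R\le(1+2\eta)^2R',\qquad\hat M\succeq(1-2\eta)^2M\succeq M/2.$$

Thus $\hat\tau\ge\tau/2$ and $\hat N\succeq N/2\succeq I/(2\kappa)$. Also $\sum_t\|\hat X_t\|^2\le b^2/\theta$.

*Step 4: Sampling.* Form the blocks (6) for the family $\hat X_t$. Here $A_t=B_t$, and

$$\sum_t\|A_t\|\le\Lambda:=1+2\kappa b^2/\theta.$$

By Lemma 5, we can choose probabilities with $\pi_t\ge\|A_t\|/(2\Lambda)+\|A_t\|_F/(10r)$. Then $D=A_t/\pi_t-\sum_sA_s$ has mean zero, and

$$\|D\|\le2\Lambda,\qquad\mathbb ED^2\preceq2\Lambda I,\qquad\operatorname{Tr}\mathbb ED^2\le50r^2.$$

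By (9), some sample of size $O(\Lambda\eta^{-2}\ln(r+1))$ has an average of norm at most $\eta$. By Lemma 5, it gives a $26\eta$-summary of the family $\hat X_t$.

The total distortion lies between $(1-2\eta)^2(1-26\eta)\ge1-\varepsilon$ and $(1+\eta)(1+2\eta)^2(1+26\eta)\le1+\varepsilon$. The size is $O(\kappa\gamma^4\eta^{-7}\ln(r+1))$, as required. ■

Theorem 3 is an existence result, and we claim no running time for it. For fixed $\varepsilon\le1/32$, Propositions 2 and 3 show that neither the factor $\kappa$ nor the logarithm can be removed.

## 6 Conclusions

We have determined, up to absolute constants, how many matrices are needed to preserve the CCA objective. The answer is $\Theta(r/\varepsilon^2)$ for reweighted inputs and, for $r\ge2$, $\Theta(r/\varepsilon)$ for arbitrary symmetric matrices. The $r(r+1)/2$ parameters of a full latent covariance therefore do not govern the size of a summary. For well-conditioned data at fixed accuracy, the answer drops to $\Theta(\log r)$.

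The constants have not been optimized, and the algorithms have not been tested on data. The matrices produced by Algorithm 2 may be indefinite. If a summary must consist of covariance matrices and $\kappa$ is unrestricted, our results place its worst-case size between order $r/\varepsilon$ and order $r/\varepsilon^2$. We leave this gap open.
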